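\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{The longest solvent horizon for a cash flow with delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agram and \O ksendal posed an infinite horizon consumption problem for the
cash flow $dX(t)=X(t-\delta)(b(t)dt+dL(t))-c(t)dt$ and solved a logarithmic
case with $\delta=0$. We take $b$ bounded and $L$ a L\'evy martingale with
bounded jumps larger than $-1$. If $L$ has a Brownian part $\sigma B$,
$\sigma>0$, then for $\delta>0$ every consumption plan ends in ruin, and we
determine how long ruin can be postponed as $\delta\to0$. Without downward
jumps the maximal expected ruin time is
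$\exp((\kappa_0+o(1))/(\sigma^2\delta))$, where $\kappa_0\in(0.270,0.308)$ is
given by an entropy minimization. With downward jumps of maximal size $\ell$,
where $1/\ell$ is not an integer, it has order
$\delta^{-\lfloor1/\ell\rfloor}$. Bounded proportional consumption attains
both rates. We also find the exact exponent for stable-like noise of index in
$(1,2)$ without downward jumps. The exponents come from a sharp $L^q$
condition on $h$ for positivity in the equation $x'(t)=-h(t)x(t-1)$.
\end{abstract}

\textsf{[2020]MSC: 93E20; 34K50; 60F10; 34K11; 60G51}

\section{Introduction}

Agram and \O ksendal \cite{AO} proved sufficient and necessary maximum
principles for infinite horizon forward-backward systems with delay. Their
application is the maximization of recursive utility from a cash flow whose
return is proportional to the wealth held $\delta$ time units earlier, under
the constraint that wealth stays positive. A finite horizon model of this kind
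appears in \cite{OSZ}. The problem is posed for $\delta\geq0$, but the
explicit solution \cite[Theorem 5.1]{AO} is for $\delta=0$.

We ask how far this can be carried into the range $\delta>0$. With Brownian
noise the constraint cannot be met forever, because a delayed diffusion
coefficient need not vanish when the current wealth does. The real question is
how long it can be met, and whether a clever consumption plan can extend that
time. The equation has no comparison principle, so the question does not
reduce to the case of zero consumption.

Zeros of stochastic delay equations were studied in \cite{AB} and \cite{AK},
where the delay is in the drift. For equations with delayed noise, growth
rates and mean square decay are treated in \cite{S} and \cite{Ha}. Exponential
moments of Brownian integrals with a small information delay are computed in
\cite{D}.

The closest results we know are the finite horizon large deviation principle
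of Mohammed and Zhang \cite{MZ} and the exit time estimates of Lipshutz
\cite{Lip}. The latter concern an uncontrolled, uniformly elliptic Brownian
equation and a bounded domain attracted to a stable orbit. The upper and lower
exponents are shown to agree when the domain is a ball around an equilibrium.
In our problem the noise is degenerate and may jump, the domain is the whole
positive cone, and the control is unbounded.

In this paper we obtain matching bounds for the maximal expected ruin time
$\mathcal T(\delta)$, for time-homogeneous noise with bounded jumps larger
than $-1$. If the Brownian coefficient $\sigma$ is positive and there are no
downward jumps, then
\[
\lim_{\delta\to0}\sigma^2\delta\log\mathcal T(\delta)=\kappa_0
=\frac1{2e^2}\exp\inf_w\int w(t)\log
\frac{w(t)}{\big(\int_t^{t+1}w\big)^2}\,dt,
\]
where $w$ ranges over bounded, compactly supported probability densities. A
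crash within one delay period would give the constant $1/2$. We show that
$2/e^2\leq\kappa_0<0.308$, so ruin comes exponentially sooner than such a
crash. Downward jumps turn the exponential into a power of $1/\delta$. See
Theorems \ref{main} and \ref{brown}.

On the way we find the least $L^q$ norm of a coefficient $h\geq0$ that drives
a constant history to zero in $x'(t)=-h(t)x(t-1)$ (Theorem \ref{entropy}). It
lies between the classical oscillation constants $1/e$ and $1$; see \cite{GL}
for these and for the characteristic equation (\ref{char}). One half of the
proof uses a device of Li \cite{Li}, with an arbitrary weight $w$ in place of
the choice $w=h$ made there. The resulting functional resembles the hard rod
functional of Percus \cite{P}. We also use the exponential tilting of the
G\"artner--Ellis theorem and a decomposition into cycles in the manner of
Freidlin and Wentzell; see \cite{DZ}. The time-advanced adjoint equation,
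familiar from \cite{OSZ} and \cite{AO}, serves here to certify ruin for all
controls at once.

We do not evaluate $\kappa_0$ in closed form. When the reciprocal of the
largest downward jump is an integer, our bounds differ by one power of
$\delta$. Random noise coefficients, which \cite{AO} allows, are not treated.

\section{Setting of the problem}

Let $B$ be a Brownian motion and $\tilde N$ an independent compensated Poisson
random measure with intensity $\nu(da)dt$. Let $(\mathcal F_t)$ be their
augmented natural filtration. Put
\[
L(t)=\sigma B(t)+\int_0^t\!\int_{\mathbb R_0}\gamma(a)\tilde N(ds,da),
\]
where $\sigma\geq0$ is constant, $\gamma>-1$ is deterministic and bounded, and
$v:=\int\gamma^2d\nu<\infty$.

\medskip
CASH FLOW EQUATION:
\begin{equation}
\begin{array}{l}
dX(t)=X((t-\delta)-)\,[\,b(t)dt+dL(t)\,]-c(t)dt,\quad t\geq0,\\[2pt]
X(t)=X_0(t),\quad t\in[-\delta,0].
\end{array}\label{cash}
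\end{equation}
Here $\delta>0$, $b$ is predictable with $|b|\leq\bar b$, and $X_0$ is a fixed
positive continuous function on $(-\infty,0]$. A \emph{plan} is a predictable
process $c\geq0$ with locally integrable paths. It is \emph{proportional} if
$c(t)=\rho(t)X(t-)^+$ with $\rho$ predictable and $0\leq\rho\leq\bar\rho$. The
constants $\bar b,\bar\rho$ do not depend on $\delta$. Equation (\ref{cash})
is solved successively on intervals of length $\delta$. The ruin time and the
longest solvent horizon are
\[
\tau=\inf\{t\geq0:X(t)\leq0\},\qquad
\mathcal T(\delta)=\sup_{c}E[\tau],
\]
where the supremum is over all plans.

For $\theta\geq0$ let
\[
\psi(\theta)=\log E[e^{-\theta L(1)}]
=\tfrac12\sigma^2\theta^2+\int(e^{-\theta\gamma}-1+\theta\gamma)\,d\nu .
\]
This function is nondecreasing. We work under one of the following
assumptions.

\begin{description}
\item[$(H_1)$] (No downward jumps) We have $\gamma\geq0$ $\nu$-a.e., and for
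some $\beta\in(1,2]$ and $\sigma_*>0$,
\[
\psi(\theta)\sim\Lambda(\theta):=(\sigma_*\theta)^\beta/\beta
\qquad\text{as }\theta\to\infty.
\]
\item[$(H_2)$] (Downward jumps) We have $\sigma>0$ and
$\ell:=\operatorname*{ess\,sup}_\nu(-\gamma)\in(0,1]$.
\end{description}

If $\sigma>0$ and $\gamma\geq0$, dominated convergence gives $(H_1)$ with
$\beta=2$ and $\sigma_*=\sigma$. Thus the two assumptions cover every case
with $\sigma>0$. Assumption $(H_1)$ also holds for the stable-like noise
$\sigma=0$, $\gamma(a)=a1_{(0,1)}(a)$,
$\nu(da)=a^{-1-\beta}1_{(0,1)}(a)da$, $1<\beta<2$.

Under $(H_1)$ we write
\[
q=\frac{\beta}{\beta-1},\qquad n=\delta^{1-q},\qquad
I(z)=\sup_{u\geq0}\,(uz-\Lambda(u))=\frac1q\Big(\frac z{\sigma_*}\Big)^q
\quad(z\geq0).
\]
Note that $\delta n^\beta=n$.

In the proofs of Sections 4 and 5 we measure time in units of $\delta$. We
keep the names $X,b,c,\rho,\mathcal F_t$ and put $M(t)=L(\delta t)$ and
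$\bar\tau=\tau/\delta$.

\medskip
RESCALED EQUATION:
\begin{equation}
dX(t)=X((t-1)-)\,dZ(t)-\delta c(t)dt,\qquad dZ(t)=\delta b(t)dt+dM(t).
\label{scaled}
\end{equation}
The L\'evy process $M$ has Gaussian variance $\delta\sigma^2$, jump intensity
$\delta\nu$ and exponent $\delta\psi$. The letters $C$ and $c_0$ denote
positive constants that may change from line to line. They do not depend on
small $\delta$, on the plan or on the starting time.

\section{A sharp inequality for the deterministic equation}

Fix $1<q<\infty$. Let $h\in L^q(\mathbb R)$ be nonnegative, with compact
support in $[0,\infty)$, and let $x=x_h$ solve
\begin{equation}
x'(t)=-h(t)x(t-1),\qquad x=1\text{ on }(-\infty,0].\label{det}
\end{equation}
We call $h$ \emph{ruinous} if $x_h$ has a zero, and we define
\[
K_q=\inf\{\|h\|_q:\ h\text{ is ruinous}\}.
\]
Before the first zero, the ratio $R_h(t)=x(t-1)/x(t)\geq1$ satisfies
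\begin{equation}
\log R_h(t)=\int_{t-1}^th(s)R_h(s)\,ds.\label{char}
\end{equation}
If $\|h\|_q<1/e$, then (\ref{char}) shows that $R_h$ never reaches $e$, so $x$
has no zero. On the other hand $1_{[0,1]}$ is ruinous. Hence
$1/e\leq K_q\leq1$.

A ruinous $h$ with first zero $T$ is called \emph{regular} if it vanishes
after $T$ and is bounded and bounded away from $0$ on $[0,T]$. To such an $h$
we associate a Lipschitz function $p$ on $[-1,T]$, obtained by solving the
following equation backwards in steps.

\medskip
ADJOINT EQUATION:
\begin{equation}
p'(t)=h(t+1)p(t+1)1_{\{t+1<T\}},\qquad p(T)=1.\label{adj}
\end{equation}

For any integrable $w$ we write $W(t)=\int_t^{t+1}w(s)ds$.

\begin{lemma}\label{basic}
\begin{description}
\item[$(i)$] $K_q$ is the infimum of $\|h\|_q$ over regular $h$.
\item[$(ii)$] Let $h$ be regular. Put $w(t)=h(t)p(t)x(t-1)$ on $[0,T]$ and
$w=0$ elsewhere. Then $px=W$ on $[-1,T]$, $p(-1)=0$, and $p>0$ on $(-1,T]$.
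\item[$(iii)$] If $\|h\|_q\leq K<K_q$, then $R_h\leq16/(K_q-K)^2$ everywhere.
\end{description}
\end{lemma}

\begin{proof}
$(i)$ Let $h$ be ruinous with first zero $T$. Replace it after $T$ by
$\eta1_{(T,T+1]}$, with $\eta>0$ small. Then $x(T+1)=-\eta\int_{T-1}^Tx<0$. By
the method of steps, $x_h(T+1)$ is continuous in $h\in L^q(0,T+1)$. So we may
approximate the new coefficient by a ruinous one that is bounded and bounded
away from $0$ on $[0,T+1]$. Cut this one off at its first zero.

$(ii)$ Both $px$ and $W$ have derivative $w(t+1)-w(t)$ on $[-1,T]$ and vanish
at $T$. So they agree, and $p(-1)=W(-1)=0$. Suppose that $p$ has a largest
zero $t_0\in(-1,T)$. Then $w>0$ on the nonempty interval
$(t_0,t_0+1)\cap(0,T)$. This gives $W(t_0)>0$, a contradiction.

$(iii)$ Put $g=(K_q-K)/2$ and fix $t\geq0$. Replace $h$ after $t$ by
$g1_{(t,t+1]}$. The new coefficient has norm less than $K_q$, so its solution
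is positive at $t+1$. Since $x$ is positive and nonincreasing,
\[
x(t)>g\int_{t-1}^tx(s)ds\geq\frac g2\,x(t-\tfrac12).
\]
The inequality between the outer terms also holds for $t<0$. Apply it twice.
\end{proof}

Let $\mathcal W$ be the set of bounded probability densities with compact
support, and put
\[
F_q(w)=\int w(t)\log\frac{w(t)^{1-1/q}}{W(t)}\,dt,\qquad w\in\mathcal W.
\]
Integrals against $w$ are taken over $\{w>0\}$. The value $F_q(w)$ is finite.
Indeed, on $[k,k+1]$ we have $\int_t^{k+1}w\leq W(t)\leq1$, and
\begin{equation}
\int_k^{k+1}w(t)\log\Big(\int_t^{k+1}w\Big)dt=\int_0^{\mu}\log u\,du,
\qquad\mu=\int_k^{k+1}w.\label{finite}
\end{equation}

\begin{theorem}\label{entropy}
For $1<q<\infty$,
\[
K_q=\exp\Big(\inf_{w\in\mathcal W}F_q(w)-1\Big).
\]
\end{theorem}

\begin{proof}
Take $w\in\mathcal W$, translated so that its support lies in $[0,\infty)$.
Let $h=Aw^{1/q}$, so that $\|h\|_q=A$. Suppose that $h$ is not ruinous, and
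put $\lambda=hR_h$. By (\ref{char}),
$\log h(t)=\log\lambda(t)-\int_{t-1}^t\lambda$ wherever $h(t)>0$. Tonelli's
theorem and the inequality $\log y\leq y-1$, with $y=\lambda W/w$, give
\begin{equation}
\int w\log h=\int w\log\lambda-\int\lambda W\leq\int w\log\frac wW-1.
\label{dual}
\end{equation}
This says that $\log A\leq F_q(w)-1$. Every larger $A$ therefore gives a
ruinous $h$, and $\log K_q\leq F_q(w)-1$.

Conversely, let $h$ be regular. Take $p$ and $w$ from Lemma \ref{basic}$(ii)$,
multiplied by a constant so that $w\in\mathcal W$. Put $\lambda=hR_h$ on
$[0,T)$ and $\lambda=0$ elsewhere. The identity $px=W$ gives $\lambda W=w$, so
(\ref{dual}) now holds with equality. By Jensen's inequality,
$\int w\log(h^q/w)\leq\log\int h^q$. Hence
\[
\log\|h\|_q\geq\int w\log h-\frac1q\int w\log w=F_q(w)-1.
\]
Lemma \ref{basic}$(i)$ completes the proof.
\end{proof}

Under $(H_1)$ we define
\begin{equation}
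\kappa=I(K_q)=\frac{K_q^q}{q\,\sigma_*^q}.\label{kappa}
\end{equation}

\section{Sufficient conditions for solvency}

In this section we show that a proportional plan survives for a long time.

\begin{theorem}\label{suff}
As $\delta\to0$, the following bounds hold uniformly over $t\geq0$ and over
proportional plans.
\begin{description}
\item[$(i)$] Under $(H_1)$,
$P(\tau\leq t)\leq(1+t/\delta)\exp(-(\kappa-o(1))\delta^{1-q})$.
\item[$(ii)$] Under $(H_2)$,
$P(\tau\leq t)\leq C(1+t/\delta)\,\delta^{\lceil1/\ell\rceil}$.
\end{description}
\end{theorem}

\begin{proof}
We use (\ref{scaled}). Put
\[
V(t)=\sup_{t-1\leq s\leq t}\log\frac{X(s)}{X(t)}\quad(t<\bar\tau),\qquad
V(t)=\infty\quad(t\geq\bar\tau).
\]
This process is adapted and right continuous. A level $V_0>0$ and an integer
$m\geq1$ will be chosen below. Call an integer $k\geq0$ \emph{calm} if
$V(k)\leq V_0$. Let $A_k$ be the event that $k$ is calm and none of
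$k+1,\dots,k+m$ is calm. For small $\delta$ the integer $0$ is calm, by the
continuity of $X_0$. By considering the last calm integer before ruin we get
\begin{equation}
P(\bar\tau\leq t)\leq(1+t)\sup_kP(A_k).\label{cycles}
\end{equation}
From now on we fix $k$ and work on the event that $k$ is calm.

\medskip
$(i)$ Fix $0<K<K_q$. It is enough to prove
$P(A_k)\leq\exp(-n(I(K)-o(1)))$. Choose $\eta>0$ with $e^{4\eta}K<K_q$. Let
$R$ be the bound of Lemma \ref{basic}$(iii)$ for the norm $e^{4\eta}K$, and
put $\bar R=e^{4\eta}R$ and $V_0=2\eta$. Then choose integers $m$ and
$1/\Delta$ so large that
\begin{equation}
Rm^{-1/q}\leq\eta,\qquad R\Delta^{1/\beta}\leq\eta,\qquad
\Delta\,I\Big(\frac{\eta}{2\bar R\Delta}\Big)\geq I(K).\label{choice}
\end{equation}
The last choice is possible because $q>1$. Put $t_j=k+j\Delta$ for
$0\leq j\leq m/\Delta$.

\emph{Step 1: an exponential estimate.}
Let $S=\inf\{t\geq k:V(t)\geq\log\bar R\}$. On $[k,S)$ we have
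$X(t)\geq X(k)\bar R^{-\lceil t-k\rceil}$, and $X$ does not jump downwards up
to and including time $\bar\tau$. So if $S$ is finite, then $X(S)>0$,
$S<\bar\tau$ and $V(S)\geq\log\bar R$. Put
\[
U(t)=-\log X(t\wedge S),\qquad\phi(t)=X((t-1)-)/X(t-).
\]
On $(k,S]$ we have $0\leq\phi\leq\bar R$. By It\^o's formula, $U$ is there the
sum of a drift bounded by $C\delta$ and a martingale. The martingale has
Gaussian variance rate $\delta\sigma^2\phi^2$ and jumps
$-\log(1+\phi\gamma)$. Now $0\leq\log(1+\phi\gamma)\leq\phi\gamma$, and
$e^{-y}-1+y$ increases for $y\geq0$. So for $\theta\geq0$ the exponential
compensator of $\theta U$ has rate at most
$\delta\psi(\theta\phi)+C\delta\theta$.

Let $k\leq\zeta\leq\zeta'\leq\zeta+\Delta$ be stopping times. Let
$\bar\phi\geq1$ be $\mathcal F_\zeta$-measurable, with $\phi\leq\bar\phi$ on
$(\zeta,\zeta'\wedge S]$. Fix $z>0$, let $u$ attain the supremum defining
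$I(z)$, and take $\theta=nu/\bar\phi$. The maximal inequality for the
exponential supermartingale gives
\begin{align}
P\Big(\sup_{\zeta\leq t\leq\zeta'}U(t)-U(\zeta)\geq\Delta\bar\phi z
\,\Big|\,\mathcal F_\zeta\Big)
&\leq\exp\big(-\Delta(nuz-\delta\psi(nu)-C\delta nu)\big)\nonumber\\
&=\exp\big(-n\Delta(I(z)-o(1))\big).\label{expo}
\end{align}
The $o(1)$ is deterministic and does not depend on $k$, $\zeta$, $\zeta'$,
$\bar\phi$ or the plan.

\emph{Step 2: no quick fall.}
For $t\in(t_j,t_{j+1}]$ put $D(t)=U(t)-\inf_{t_j\leq s\leq t}U(s)$. Let $E_1$
be the event that $D(t)>\eta$ for some $t\in(k,k+m]$. For fixed $j$ define
\[
\zeta_0=t_j,\qquad
\zeta_{i+1}=\inf\{t>\zeta_i:U(t)\leq U(\zeta_i)-\eta/2\}.
\]
If $U(t)-U(s)>\eta$ with $s\in[\zeta_i,\zeta_{i+1})$ and
$s\leq t\leq t_{j+1}$, then $U(t)-U(\zeta_i)>\eta/2$. The number of $i$ with
$\zeta_i\leq t_{j+1}$ is at most
$1+(2/\eta)\sup_{[t_j,t_{j+1}]}|U-U(t_j)|$. Its expectation is at most $C$, by
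Doob's inequality. Apply (\ref{expo}) at each such $\zeta_i$, with
$\bar\phi=\bar R$ and $z=\eta/(2\bar R\Delta)$. Summing over $i$ and $j$ and
using (\ref{choice}), we get
\[
P(E_1)\leq\exp(-n(I(K)-o(1))).
\]

\emph{Step 3: the cost of a slow fall.}
Let $S_1=\inf\{t\in(k,k+m]:D(t)>\eta\}$, with $\inf\emptyset=\infty$. If
$t_j<S\wedge S_1$, put
\[
\bar\phi_j=e^{V(t_j)+\eta},\qquad
h_j=\frac{(U(t_{j+1}\wedge S_1)-U(t_j))^+}{\Delta\bar\phi_j}.
\]
Otherwise put $h_j=0$. For $t\in(t_j,t_{j+1}\wedge S\wedge S_1]$ we have
$X(t-)\geq e^{-\eta}X(t_j)$ and $X((t-1)-)\leq e^{V(t_j)}X(t_j)$, so
$\phi(t)\leq\bar\phi_j$. By (\ref{expo}) and successive conditioning, every
fixed vector $(z_j)$ with nonnegative entries satisfies
\[
P(h_j\geq z_j\text{ for all }j)\leq
\exp\Big(-n\Big(\sum_j\Delta I(z_j)-o(1)\Big)\Big).
\]
For each $\epsilon>0$ the set $\{y\geq0:\sum_j\Delta y_j^q\geq K^q\}$ is
covered by finitely many orthants $\{y\geq z\}$ with
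$\sum_j\Delta I(z_j)\geq I(K)-\epsilon$. To see this, scale $y$ down to norm
$K$ and round its entries down to a fine lattice. Let $h$ equal $h_j$ on
$(t_j,t_{j+1}]$ and $0$ outside $(k,k+m]$. Then $E_2=\{\|h\|_q>K\}$ satisfies
\[
P(E_2)\leq\exp(-n(I(K)-o(1))).
\]

\emph{Step 4: comparison.}
We show that $A_k\subset E_1\cup E_2$. Suppose that neither $E_1$ nor $E_2$
occurs, so that $S_1=\infty$. Put $\hat h=e^{4\eta}h$ and $\hat R=R_{\hat h}$.
Lemma \ref{basic}$(iii)$ gives $1\leq\hat R\leq R$. Since $\|\hat h\|_q\leq1$,
equation (\ref{char}), H\"older's inequality and (\ref{choice}) give
$|\log\hat R(t)-\log\hat R(t_i)|\leq\eta$ on $[t_i,t_{i+1}]$. We claim that
for all $j$,
\begin{equation}
t_j<S\qquad\text{and}\qquad V(t_j)\leq2\eta+\log\hat R(t_j).\label{claim}
\end{equation}
This holds for $j=0$. Suppose that it holds for all $i<j$. For
$t\in(t_{j-1},t_j\wedge S]$,
\[
V(t)\leq V(t_{j-1})+\eta\leq3\eta+\log R<\log\bar R.
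\]
Hence $S>t_j$. Moreover, for $i<j$,
\[
U(t_{i+1})-U(t_i)\leq\Delta h_ie^{3\eta}\hat R(t_i)
\leq\int_{t_i}^{t_{i+1}}\hat h\hat R .
\]
Let $s\in[t_j-1,t_j]$. By (\ref{char}), the full grid intervals in $[s,t_j]$
contribute at most $\log\hat R(t_j)$ to $\log(X(s)/X(t_j))$. The remaining
piece contributes at most $\eta$ if $s\geq k$, and at most $V(k)\leq2\eta$ if
$s<k$. This proves (\ref{claim}). It also shows that
$V(t_j)\leq\eta+\log\hat R(t_j)$ when $t_j\geq k+1$.

For some integer $i\in\{k+1,\dots,k+m\}$ the $L^q$ norm of $\hat h$ on
$(i-1,i]$ is at most $m^{-1/q}$. Then $\log\hat R(i)\leq Rm^{-1/q}\leq\eta$,
so $i$ is calm and $A_k$ does not occur. This proves $(i)$.

\medskip
$(ii)$ Take $m=\lceil1/\ell\rceil$, so that $(m-1)\ell<1$. Choose
$V_0\in(0,1)$ with
\[
2\mu:=e^{-V_0}-(m-1)\ell>0,
\]
and put $\eta=\mu V_0/2$ and $\epsilon=\eta/m$. Call a jump of $Z$ large if
its absolute value exceeds $\epsilon$. The probability of at least $m$ large
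jumps in $(k,k+m]$ is at most $C\delta^m$.

Let $Z'$ be $Z$ minus the sum of its large jumps. It is a martingale with
jumps bounded by $\epsilon$, plus a drift bounded by $C\delta$. Put
\[
X^*(t)=\sup_{k-1\leq s\leq t}X(s),\qquad
Y(t)=\int_k^{t\wedge\bar\tau}\frac{X((s-1)-)}{X^*(s-)}\,dZ'(s).
\]
The integrand lies in $[0,1]$. With $\theta=\epsilon^{-1}\log(1/\delta)$, the
exponential compensators of $\pm\theta Y$ have rate at most
\[
\delta\big(\tfrac12\sigma^2\theta^2+v\epsilon^{-2}e^{\theta\epsilon}
+C\theta\big)\leq C .
\]
Hence $P(\sup_{[k,k+m]}|Y|>\eta)\leq Ce^{-\theta\eta}=C\delta^m$.

Suppose that neither of these two events occurs, and let
$k\leq s\leq t\leq(k+m)\wedge\bar\tau$. Integration by parts gives
\[
\int_s^tX^*(u-)\,dY(u)=X^*(s)(Y(t)-Y(s))+\int_{(s,t]}(Y(t)-Y(u))\,dX^*(u)
\geq-2\eta X^*(t).
\]
If $J(s,t)\leq m-1$ is the number of large jumps in $(s,t]$, it follows that
\begin{equation}
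X(t)\geq X(s)-\big(\ell J(s,t)+2\eta+\delta\bar\rho(t-s)\big)X^*(t).
\label{fall}
\end{equation}
Since $k$ is calm, $\sup_{[k,t]}X\geq e^{-V_0}X^*(t)$. Also $2\eta<\mu$.
Taking the supremum over $s$ in (\ref{fall}), we get
$X(t)\geq\mu X^*(t)>0$ for small $\delta$. Hence $\bar\tau>k+m$. One of the
intervals $(i-1,i]$, $k<i\leq k+m$, contains no large jump. For this $i$,
(\ref{fall}) gives
\[
e^{V(i)}\leq1+(2\eta+\delta\bar\rho)/\mu=1+V_0+\delta\bar\rho/\mu\leq e^{V_0}
\]
for small $\delta$. So $i$ is calm. Thus $P(A_k)\leq C\delta^m$, and
(\ref{cycles}) proves $(ii)$.
\end{proof}

\section{Necessary conditions for solvency}

The previous section says nothing about plans that consume at a very large or
irregular rate. We now bound the ruin time for every plan.

\begin{theorem}\label{nec}
\begin{description}
\item[$(i)$] Assume $(H_1)$ or $(H_2)$. For every $\delta>0$ there is $\Pi>0$
such that $P(\tau>2i\delta)\leq(1-\Pi)^i$ for all plans and all integers
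$i\geq1$.
\item[$(ii)$] Under $(H_1)$,
$\mathcal T(\delta)\leq\exp((\kappa+o(1))\delta^{1-q})$ as $\delta\to0$.
\item[$(iii)$] Under $(H_2)$,
$\mathcal T(\delta)\leq C\delta^{-\lfloor1/\ell\rfloor}$ for small $\delta$.
\end{description}
\end{theorem}

\begin{proof}
We use (\ref{scaled}). For $1\leq r<\infty$ and $z\geq0$ put
\[
\pi_r(z)=\inf_gP\Big(\int_0^1g\,dM\leq-z-\delta\bar b\Big),
\]
where $g$ ranges over bounded deterministic functions $g\geq0$ on $[0,1]$ with
$\|g\|_r=1$.

\emph{Step 1: the adjoint function certifies ruin.}
Let $h$ be regular, with first zero $T$ and adjoint function $p$. Extend $p$
by $0$ outside $[-1,T]$. Let $m=\lceil T\rceil$, let $r'$ be conjugate to $r$,
and put
\[
z_j=\|h\|_{L^{r'}(j,j+1)},\qquad\Pi=\prod_{j=-1}^{m-1}\pi_r(z_j).
\]
We claim that for every plan and every integer $i\geq1$,
\begin{equation}
P(\bar\tau>i(m+1))\leq(1-\Pi)^i,\qquad\text{and hence}\qquad
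\mathcal T(\delta)\leq\delta(m+1)/\Pi.\label{geom}
\end{equation}
Fix an integer $k\geq1$ and put $G(t)=p(t-k)X((t-1)-)^+$. Integrate
$p(t-k)X(t)$ by parts over $[k-1,k+T]$, using (\ref{adj}) and $p(-1)=0$. On
$\{\bar\tau>k+T\}$ this gives
\begin{equation}
0<X(k+T)+\delta\int_{k-1}^{k+T}p(t-k)c(t)dt
=\int_{k-1}^{k+m}G(t)\,[\,dZ(t)+h(t-k)dt\,].\label{cert}
\end{equation}
On $J_j=(k+j,k+j+1]$ the path of $G$ is bounded and, because of the delay,
$\mathcal F_{k+j}$-measurable. The increments of $M$ on $J_j$ are independent
of $\mathcal F_{k+j}$. So the event
\[
\int_{J_j}G\,dM\leq-(z_j+\delta\bar b)\|G\|_{L^r(J_j)}
\]
has conditional probability at least $\pi_r(z_j)$ given $\mathcal F_{k+j}$.
This is also true when $G=0$ a.e.\ on $J_j$. On this event, H\"older's
inequality shows that $J_j$ contributes at most $0$ to the right side of
(\ref{cert}). If the event occurs for all $j=-1,\dots,m-1$, then (\ref{cert})
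fails. Thus $P(\bar\tau\leq k+m\mid\mathcal F_{k-1})\geq\Pi$, which gives
(\ref{geom}).

\emph{Step 2: the case $(H_1)$.}
Take $r=\beta$, and let $\xi=-\int_0^1g\,dM$ with $\|g\|_\beta=1$. For every
$\eta>0$ there is $C_\eta$ such that
$|\psi(\theta)-\Lambda(\theta)|\leq\eta\theta^\beta+C_\eta$ for all
$\theta\geq0$. Since $\log E[e^{\theta\xi}]=\delta\int_0^1\psi(\theta g)$, we
get, uniformly in $g$,
\begin{equation}
\big|\log E[e^{\theta\xi}]-\delta\Lambda(\theta)\big|
\leq\delta(\eta\theta^\beta+C_\eta).\label{laplace}
\end{equation}

First fix $\delta$ and $z$. As $\beta>1$, we can choose $\theta>0$ with
$E[e^{\theta\xi}]\geq2e^{\theta(z+\delta\bar b)}$ for all $g$. The
Paley--Zygmund inequality gives
\[
P(\xi\geq z+\delta\bar b)\geq
\frac{E[e^{\theta\xi}]^2}{4E[e^{2\theta\xi}]}.
\]
By (\ref{laplace}), $\pi_\beta(z)>0$. Taking $h=1_{[0,1]}$, for which $m=1$,
proves $(i)$ under $(H_1)$.

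Now let $\delta\to0$, with $g$ depending arbitrarily on $\delta$. By
(\ref{laplace}), $n^{-1}\log E[e^{nu\xi}]\to\Lambda(u)$ for all $u\geq0$. Fix
$y>z$ and $u>0$ with $\Lambda'(u)=y$. Let $Q$ be the probability measure with
density proportional to $e^{nu\xi}$. Then
$n^{-1}\log E_Q[e^{ns\xi}]\to\Lambda(u+s)-\Lambda(u)$ for $|s|<u$, so
Chernoff's bound gives $\xi\to y$ in $Q$-probability. Consequently, for
$0<\eta<y-z$,
\[
P(|\xi-y|<\eta)\geq E[e^{nu\xi}]\,e^{-nu(y+\eta)}\,Q(|\xi-y|<\eta)
=\exp(-n(I(y)+u\eta+o(1))).
\]
Letting $\eta\downarrow0$ and then $y\downarrow z$, we obtain
$\pi_\beta(z)\geq\exp(-n(I(z)+o(1)))$. Since $\sum_jI(z_j)=I(\|h\|_q)$, the
bound (\ref{geom}) gives
\[
\limsup_{\delta\to0}n^{-1}\log\mathcal T(\delta)\leq I(\|h\|_q)
\]
for every regular $h$. Now $(ii)$ follows from Lemma \ref{basic}$(i)$.

\emph{Step 3: the case $(H_2)$.}
The Brownian part of $\int_0^1g\,dM$ has variance $\delta\sigma^2\|g\|_2^2$.
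The jump part is independent of it and centered, with variance
$\delta v\|g\|_2^2$. Let $\Phi$ be the standard normal distribution function.
By Chebyshev's inequality, for all $A\geq0$ and $\delta>0$,
\begin{equation}
P\Big(\int_0^1g\,dM\leq-A\sqrt\delta\,\|g\|_2\Big)
\geq\tfrac12\Phi\big(-(A+\sqrt{2v})/\sigma\big).\label{gauss}
\end{equation}
Thus $\pi_2(z)>0$, and $h=1_{[0,1]}$ proves $(i)$ under $(H_2)$. Note that
(\ref{gauss}) remains true if the jumps in a deterministic set of pairs
$(t,a)$ are removed from $M$, together with their compensator.

For $(iii)$ take $h=1_{[0,1]}$ and $r=1$, so that $\Pi=\pi_1(0)\pi_1(1)$. Put
$d=\lfloor1/\ell\rfloor+1\geq2$. By (\ref{geom}) it is enough to prove
$\pi_1(0)\geq c_0$ and $\pi_1(1)\geq c_0\delta^d$ for $\delta\leq1$. Let
$\|g\|_1=1$, so that $\|g\|_2\geq1$. The first bound follows from
(\ref{gauss}) with $A=\bar b$. For the second, (\ref{gauss}) with $A=1+\bar b$
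settles the case $\|g\|_2^2\geq1/\delta$. So assume $\|g\|_2^2<1/\delta$.

Choose $\ell'\in(0,\ell)$ and $\eta\in(0,1)$ with $d\ell'(1-\eta)\geq1$. The
set $\Gamma=\{\gamma\leq-\ell'\}$ satisfies $0<\nu(\Gamma)<\infty$. Since
$\int_{\{g>1-\eta\}}g\geq\eta$, the integral of $g$ is at least $\eta/2$ over
one of the sets
\[
D_1=\{1-\eta<g\leq1/\ell'\},\qquad D_2=\{g>1/\ell'\}.
\]
In the first case $|D_1|\geq\eta\ell'/2$, so $D_1\times\Gamma$ contains at
least $d$ jumps with probability at least $c_0\delta^d$. In the second case
the Cauchy--Schwarz inequality gives $|D_2|\geq\eta^2\delta/4$, so
$D_2\times\Gamma$ contains a jump with probability at least
$c_0\delta^2\geq c_0\delta^d$. In either case the jumps in the chosen set then
contribute at most $-1$ to $\int g\,dM$, and their compensator contributes at
most $\delta\nu(\Gamma)$. The rest of the integral is independent of these
jumps. By (\ref{gauss}) it is at most $-\delta(\bar b+\nu(\Gamma))$ with
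probability at least $c_0$. Hence $\pi_1(1)\geq c_0\delta^d$.
\end{proof}

\section{Application to optimal consumption}

\subsection{The general consumption problem}

The recursive utility problem of \cite[Section 5.1]{AO} requires $X(t)>0$ for
all $t\geq0$. For $\delta=0$ and the driver $-\alpha y+\ln c$ with constant
$\alpha>0$, the solution found there is $c=\alpha X$, a proportional plan. The
next theorem shows what remains possible when $\delta>0$.

\begin{theorem}\label{main}
Assume $(H_1)$ or $(H_2)$. For every $\delta>0$, every plan is ruined almost
surely. Moreover:
\begin{description}
\item[$(i)$] Under $(H_1)$,
\[
\lim_{\delta\to0}\delta^{q-1}\log\mathcal T(\delta)=\kappa
=\frac1{q(e\sigma_*)^q}\exp\inf_{w\in\mathcal W}
\int w\log\frac{w^{q-1}}{W^q}.
\]
For the horizon $T_\delta=\exp(y\delta^{1-q})$, the probability
$P(\tau>T_\delta)$ tends to $1$ uniformly over proportional plans if
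$0<y<\kappa$. It tends to $0$ uniformly over all plans if $y>\kappa$.
\item[$(ii)$] Under $(H_2)$, for small $\delta$,
\[
c_0\,\delta^{1-\lceil1/\ell\rceil}\leq\mathcal T(\delta)
\leq C\delta^{-\lfloor1/\ell\rfloor}.
\]
The two exponents agree unless $1/\ell$ is an integer.
\end{description}
The estimates for $\mathcal T(\delta)$ also hold for $E[\tau]$ under every
proportional plan.
\end{theorem}

\begin{proof}
Almost sure ruin and the upper bounds are Theorem \ref{nec}. Theorem
\ref{suff} gives bounds of the form $P(\tau\leq t)\leq(1+t/\delta)\epsilon$,
with $\epsilon\leq1/4$ for small $\delta$. Taking $t=\delta/(4\epsilon)$ gives
$P(\tau\leq t)\leq1/2$, and so $E[\tau]\geq\delta/(8\epsilon)$. These are the
lower bounds. The statements about $T_\delta$ follow from Theorem
\ref{suff}$(i)$ and Markov's inequality. The formula for $\kappa$ follows from
(\ref{kappa}) and Theorem \ref{entropy}.
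\end{proof}

Thus, for these noises, the restriction $\delta=0$ in \cite[Theorem 5.1]{AO}
cannot be removed: with positive delay there is no admissible control. This
does not contradict the maximum principles of \cite{AO}, which presuppose an
admissible control. The estimates for $\mathcal T(\delta)$ are unchanged under
partial information, since the upper bounds allow full information and the
lower bounds include $c=0$.

\subsection{The Brownian case}

Now let $\sigma>0$ and $\gamma\geq0$. Then $q=2$ and
$\kappa=\kappa_0/\sigma^2$, where
\begin{equation}
\kappa_0=\tfrac12K_2^2=\frac1{2e^2}\exp\inf_{w\in\mathcal W}2F_2(w),\qquad
2F_2(w)=\int w\log\frac w{W^2}.\label{k0}
\end{equation}

We first bound $\kappa_0$ from below. For $w\in\mathcal W$ the function $W$ is
Lipschitz with compact support, and $W'(t)=w(t+1)-w(t)$. So
$\int W'\log(W+\epsilon)=0$ for $\epsilon>0$. Letting $\epsilon\downarrow0$
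and using monotone convergence, we get
\[
\int w(t)\log W(t-1)\,dt=\int w(t)\log W(t)\,dt.
\]
By Jensen's inequality,
\[
2F_2(w)=\int w(t)\log\frac{w(t)}{W(t)W(t-1)}\,dt
\geq-\log\int W(t)W(t-1)\,dt.
\]
For each $t$ the numbers $W(t+j)$, $j\in\mathbb Z$, sum to $1$. Therefore
\[
\sum_jW(t+j)W(t+j-1)\leq
\Big(\sum_{j\text{ even}}W(t+j)\Big)\Big(\sum_{j\text{ odd}}W(t+j)\Big)
\leq\frac14.
\]
Integrating over $t\in[0,1]$ gives $2F_2(w)\geq\log4$, and so
$\kappa_0\geq2/e^2$.

For an upper bound take the logistic density $w=\Theta'$, where
$\Theta(t)=1/(1+A^{-t})$ and $A>1$. By (\ref{finite}), the values of $F_2$ at
its normalized restrictions to $[-k,k]$ converge to $F_2(w)$, so $w$ may be
used in (\ref{k0}). We have
\[
W(t)=(1-A^{-1})\,\Theta(t+1)\,(1-\Theta(t)).
\]
The substitution $u=\Theta(t)$ gives
\[
\int w\log w=\log\log A-2,\qquad\int w\log(1-\Theta)=-1,
\]
\[
\int w(t)\log\Theta(t+1)\,dt=\int_0^1\log\frac{Au}{1+(A-1)u}\,du
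=-\frac{\log A}{A-1}.
\]
Hence
\[
\kappa_0\leq\frac{\log A}{2e^2}\Big(\frac A{A-1}\Big)^2A^{2/(A-1)},
\]
and for $A=20$ the right side is $0.3078\ldots$. Together with Theorem
\ref{main}, this gives our last result.

\begin{theorem}\label{brown}
Let $\sigma>0$ and $\gamma\geq0$. As $\delta\to0$,
\[
\mathcal T(\delta)=\exp\Big(\frac{\kappa_0+o(1)}{\sigma^2\delta}\Big),
\qquad0.270<\frac2{e^2}\leq\kappa_0<0.308,
\]
where $\kappa_0$ is given by (\ref{k0}). The constant does not depend on the
drift, the upward jumps or the initial path. Every proportional plan,
including $c=\alpha X$, attains this exponent.
\end{theorem}

\end{document}
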